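# Testing With Fewer Regressors: A Proof by Comparison With the Fitted Model

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Suppose that each of the variables $Y_1,\dots,Y_n$ is regressed on its predecessors, and that a model declares some of the coefficients to be zero. The other coefficients form the arrows of a directed acyclic graph (DAG) $D$. Pearl and Meshkat [1999] showed that the model can be tested with one partial correlation for each nonadjacent pair $i>j$. The conditioning set may be any set of predecessors of $i$ that separates $i$ from $j$ and lies closer to $i$ than $j$ does.

Their proof, the only one we know, starts from the test that conditions on parents. A path argument transfers separations from a node to its parents. A double induction then applies three independence axioms while maintaining the Markov property of a growing subgraph. Minimality of the test is deduced from the completeness theorem of [Geiger and Pearl, 1990].

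We replace these steps by a comparison of two matrices:

**Comparison Procedure**

1. Regress each variable on its parents.
2. Run the fitted equations with uncorrelated errors.
3. Observe that the original and the fitted covariance matrices obey the same recursion, and are therefore equal.

Minimality follows by correlating a single pair of variables. The only background needed is the $d$-separation theorem for linear equations, which Pearl and Meshkat also use. We include its proof, so no result is taken on citation.

The printed theorem leaves unstated that the separators consist of predecessors of $i$. The original proof uses this convention in deriving its Eq. (10), and Section 5 shows that the theorem is false without it.

## 2 AN EXAMPLE

The example in [Pearl and Meshkat, 1999] has the arrows $1\to2$, $1\to3$, $3\to4$, $3\to5$, $4\to5$. Its two tests for node 5 are $\rho_{51\cdot3}=0$ and $\rho_{52\cdot1}=0$. Suppose they hold, and let the regression of $Y_5$ on $Y_3,Y_4$ have coefficients $a,b$ and residual variance $\omega$. The fifth row of the covariance matrix can then be computed from the leading $4\times4$ block, one entry at a time:

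$$
\begin{aligned}
\sigma_{53}&=a\sigma_{33}+b\sigma_{43},\\
\sigma_{54}&=a\sigma_{34}+b\sigma_{44},\\
\sigma_{51}&=\sigma_{53}\sigma_{31}/\sigma_{33},\\
\sigma_{52}&=\sigma_{51}\sigma_{12}/\sigma_{11},\\
\sigma_{55}&=a\sigma_{53}+b\sigma_{54}+\omega .
\end{aligned}
$$

The fitted model has the same $a,b,\omega$ and passes the same tests, so it satisfies the same five equations. If it reproduces the leading block, it reproduces the fifth row too. The general proof repeats this observation in every row.

## 3 THEORETICAL BACKGROUND

Nodes are numbered so that arrows point from lower to higher numbers, and $pa_i$ denotes the parents of $i$. Each node counts as its own ancestor and descendant. The distance $d(i,j)$ is the length of a shortest path between $i$ and $j$, ignoring directions, and is infinite if there is no path.

A *walk* is like a path but may repeat nodes and edges. A visit to a node is a *collider* if it has the form $\to v\leftarrow$. Given a set $Z$ that excludes $i$ and $j$, a walk from $i$ to $j$ is *open* if every collider has a descendant in $Z$ and every other visit is outside $Z$. The set $Z$ *$d$-separates* $i$ from $j$ if no path between them is open.

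Let $Y$ be a centered random vector with covariance matrix $\Sigma=(\sigma_{ij})$. The statement $\rho_{ij\cdot Z}=0$ means that $Y_i$ and $Y_j$ have uncorrelated residuals after linear regression on $Y_Z$. Equivalently,

$$
\sigma_{ij}=\Sigma_{iZ}\,\Sigma_{ZZ}^{-1}\,\Sigma_{Zj}. \tag{1}
$$

The right side is zero if $Z$ is empty, and the inverse is the Moore–Penrose inverse if $\Sigma_{ZZ}$ is singular. Normality is not assumed. We write $R(D)$ for the set of all statements $\rho_{ij\cdot Z}=0$ in which $Z$ $d$-separates $i$ from $j$.

**Definition 1 (basis)** *A set $B$ of zero partial correlations is a basis for $R(D)$ if every covariance matrix satisfying $B$ satisfies $R(D)$, and $B$ is minimal with this property.*

**Theorem 1** [Pearl and Meshkat, 1999] *For each nonadjacent pair $i>j$ of $D$, choose a set $Z_{ij}$ of predecessors of $i$ such that*

*(i) $i$ and $j$ are $d$-separated by $Z_{ij}$, and*

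*(ii) $d(i,k)<d(i,j)$ for every $k\in Z_{ij}$.*

*Then the statements $\rho_{ij\cdot Z_{ij}}=0$ form a basis $B$ for $R(D)$.*

Minimality can be settled at once. Fix a nonadjacent pair $i>j$. Give $Y_i$ and $Y_j$ correlation $1/2$, and let all other pairs be uncorrelated. Every other pair contains a variable that is uncorrelated with all the rest, so all partial correlations of that pair vanish. But $\rho_{ij\cdot Z_{ij}}=1/2$. Thus no member of $B$ follows from the others, and since $B\subseteq R(D)$, no proper subset of $B$ implies $R(D)$.

Section 4 proves that $B$ implies $R(D)$. The argument has two close antecedents. Pearl and Meshkat [1999, Section 5] suggest treating the tests as equations on $\Sigma$, as a last resort for extending their theorem, and our ordering of the entries is that of their double induction. Roozbehani and Polyanskiy [2014, proof of Theorem 1] solve the equations with $Z_{ij}=pa_i$ successively for the entries at missing edges. Comparison with the fitted model spares us from solving the equations, because it supplies a solution already known to satisfy $R(D)$.

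## 4 PROOF OF THEOREM 1

Lemma 1 is the linear case of the $d$-separation theorem [Verma and Pearl, 1988], and readers who know it may skip its proof. That proof uses two standard devices: passing from paths to walks (see [van der Zander et al., 2019, Section 2.1]) and deleting the arrows that leave $Z$ (see [Darwiche, 2009, Chapter 4]).

**Lemma 1** *If $X_v=\sum_{k\in pa_v}a_{vk}X_k+\epsilon_v$ for all $v$, with uncorrelated centered errors $\epsilon_v$, then $X$ satisfies $R(D)$.*

**Proof:** Let $Z$ $d$-separate $i$ from $j$. We first check that there is no open walk between them. A shortest one cannot be a path, so it visits some node $v$ twice. Cut out the part between these visits. If the merged visit is not a collider, one of the two original visits was not, so $v\notin Z$. If it is a collider, then following the original walk from the first visit until an arrow points backward reaches a collider, so $v$ has a descendant in $Z$. In both cases the shorter walk is open, a contradiction.

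Delete the arrows leaving $Z$ to obtain $D'$, and define $U_v=\sum_{k\in pa_v\setminus Z}a_{vk}U_k+\epsilon_v$. By induction, $X_v-U_v$ is a linear combination of the $X_z$ with $z\in Z$ and $z<v$. Hence $U_Z$ and $X_Z$ span the same space, and $U_v$ and $X_v$ have the same residual on that space.

Call two nodes of $Z\cup\{i,j\}$ *linked* if they have a common ancestor in $D'$. Unlinked nodes have uncorrelated $U$'s, since these share no error term. A shortest chain of links from $i$ to $j$ would give a walk in $D'$ with colliders only at the junctions of the chain, which lie in $Z$. Every visit to $Z$ would be a collider, because no arrow of $D'$ leaves $Z$. This walk would be open, so there is no such chain.

Thus $Z\cup\{i,j\}$ splits into parts $I\ni i$ and $J\ni j$ with $U_I$ uncorrelated with $U_J$. The residuals of $U_i$ and $U_j$ on $U_Z$ lie in the spans of $U_I$ and $U_J$ respectively, and so are uncorrelated. ∎

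**Proof of Theorem 1:** Let $Y$ satisfy $B$. Regress each $Y_i$ on its parents, obtaining coefficients $a_{ik}$ and residual variance $\omega_i$. Define the fitted model by

$$
X_i=\sum_{k\in pa_i}a_{ik}X_k+\epsilon_i ,
$$

where the $\epsilon_i$ are uncorrelated and centered, with variances $\omega_i$. By Lemma 1, $X$ satisfies $R(D)$. It therefore suffices to show that $X$ and $Y$ have the same covariance matrix.

Both covariance matrices satisfy the following equations, one for each $j\le i$:

$$
\sigma_{ij}=
\begin{cases}
\sum_{k\in pa_i}a_{ik}\sigma_{kj} & \text{if } j\in pa_i,\\[4pt]
\Sigma_{iZ}\,\Sigma_{ZZ}^{-1}\,\Sigma_{Zj},\quad Z=Z_{ij}, & \text{if } j<i,\ j\notin pa_i,\\[4pt]
\sum_{k\in pa_i}a_{ik}\sigma_{ik}+\omega_i & \text{if } j=i.
\end{cases}
\tag{2}
$$

The first and third lines hold because, for both $Y$ and $X$, the residual at $i$ has variance $\omega_i$ and is uncorrelated with the parents of $i$. The second line is Eq. (1), which holds for $Y$ by hypothesis and for $X$ by (i).

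List the entries $\sigma_{ij}$, $j\le i$, row by row. Within row $i$, take the nodes $j<i$ in order of increasing distance from $i$, breaking ties arbitrarily, and put $\sigma_{ii}$ last. Each right side of (2) then involves only earlier entries. This is immediate for the first and third lines. In the second, $\Sigma_{ZZ}$ and $\Sigma_{Zj}$ come from earlier rows, and the entries of $\Sigma_{iZ}$ precede $\sigma_{ij}$ by (ii). By induction along the list, the two matrices are equal. ∎

## 5 REMARKS ON THE SCOPE OF THEOREM 1

Distance served only to order each row. Condition (ii) can therefore be weakened, with no change in the proof, to the following: for each $i$, the predecessors of $i$ can be ranked so that every $Z_{ij}$ comes before $j$. On the other hand, our argument is specific to partial correlations, as is the statement of the theorem. The axiomatic method of Pearl and Meshkat can also be applied to other independence relations that obey composition.

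The restriction to predecessors cannot be dropped, even if $D$ is connected and no $Z_{ij}$ contains a descendant of $i$. To show this, we adapt the example that Pearl and Meshkat [1999, Section 5] give for the necessity of (ii). Let $D$ have the arrows

$$
2\to3,\quad 2\to4,\quad 2\to5,\quad 3\to4,\quad 3\to5,\quad 1\to6,\quad 2\to6 .
$$

Take $Z_{41}=\{5\}$, $Z_{51}=\{2,4\}$, and $Z_{ij}=pa_i$ for the other nonadjacent pairs. The parent sets satisfy (i) and (ii). The two exceptional sets satisfy (i) because every path from 1 to 4 or 5 has a collider at 6. They satisfy (ii) because $d(4,1)=d(5,1)=3$, while $d(4,5)=2$ and $d(5,2)=1$. Only $Z_{41}$ contains a node that is not a predecessor.

With independent standard normal variables $s,t,u,v,w,x$, define the nonsingular vector

$$
\begin{aligned}
Y_1&=v+3t, & Y_2&=u, & Y_3&=3v+w-t+s,\\
Y_4&=2u+v, & Y_5&=u+v+w, & Y_6&=x .
\end{aligned}
$$

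The residuals for the eight nonadjacent pairs are as follows.

| $i$ | $j$ | $Z_{ij}$ | Residual of $Y_i$ on $Y_{Z_{ij}}$ |
|---|---|---|---|
| 2 | 1 | $\emptyset$ | $u$ |
| 3 | 1 | $\{2\}$ | $Y_3$ |
| 4 | 1 | $\{5\}$ | $u-w$ |
| 5 | 1 | $\{2,4\}$ | $w$ |
| 5 | 4 | $\{2,3\}$ | $v+w-Y_3/3$ |
| 6 | 3, 4, 5 | $\{1,2\}$ | $x$ |

Each residual is uncorrelated with the corresponding $Y_j$, so all eight tests are passed. Yet $\sigma_{41}=1$, although the empty set $d$-separates 4 from 1. The predecessor convention is thus a necessary part of Theorem 1.

## References

[Darwiche, 2009] A. Darwiche. *Modeling and Reasoning with Bayesian Networks.* Cambridge University Press, 2009.

[Geiger and Pearl, 1990] D. Geiger and J. Pearl. Logical and algorithmic properties of independence and their application to Bayesian networks. *Annals of Mathematics and Artificial Intelligence*, 2:165–178, 1990.

[Pearl and Meshkat, 1999] J. Pearl and P. Meshkat. Testing regression models with fewer regressors. In D. Heckerman and J. Whittaker (Eds.), *Artificial Intelligence and Statistics 99.* Morgan Kaufmann, 1999.

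[Roozbehani and Polyanskiy, 2014] H. Roozbehani and Y. Polyanskiy. Algebraic methods of classifying directed graphical models. arXiv:1401.5551, 2014.

[van der Zander et al., 2019] B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270:1–40, 2019.

[Verma and Pearl, 1988] T. Verma and J. Pearl. Causal networks: Semantics and expressiveness. In *Proceedings of the 4th Workshop on Uncertainty in Artificial Intelligence*, pages 352–359, 1988.
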